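\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Constant Delay Train Schedules on Curved Tracks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a scheduling problem of Mitchell and Arkin, vehicles follow prescribed curves and must be kept more than a distance $\ell$ apart by delaying their departures. De Carufel et al.\ found that, for trains of length $\ell$ on the planar lattice, delay $O(\ell)$ suffices however many trains there are.

We ask which track geometries have this property. Our trains follow finitely many vector fields, any two of which are everywhere parallel or everywhere independent. They travel for a bounded time in a compact region, parallel tracks are more than $\ell$ apart, and $\ell\to0$.

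For real analytic fields in any dimension, we prove that the worst-case delay is $O(\ell)$ if an explicit condition on Lie brackets holds, and that otherwise it is at least $\ell^{1-\varepsilon}$ for some region and some $\varepsilon>0$. In the plane, smoothness is enough and the lower bound improves to $\Omega(\sqrt{\ell}/\log^2(1/\ell))$. The exponent $1/2$ is best possible, because ring roads and spokes in an annulus can always be scheduled with delay $O(\sqrt{\ell})$.
\end{abstract}

\section{Introduction}

Following work of Ajay, Jana and Roy~\cite{AJR} on collision-free routing, Mitchell and Arkin asked how little one can delay vehicles on given curves so that no two ever come within a safety distance $\ell$ (see~\cite{DHMRS}). A vehicle that has left cannot stop or alter its motion. One would expect the delay to grow with the number of vehicles, but De Carufel, Hill, Maheshwari, Roy and da Silveira~\cite{DHMRS} showed that it need not. For unit speed trains of length $\ell$ on non-overlapping axis-parallel lattice tracks, they obtained delay less than $6\ell$ in the plane. They also bounded the delay in three dimensions when $\ell=1$, and in all dimensions when every train moves in a positive direction. They left open the three-dimensional case with $\ell\geqslant2$. Behind that problem lies a broader one, since Mitchell and Arkin allowed curves: what is it about a geometry that makes constant delay possible?

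Other periodic schemes for grids include the parity rule of Dasler and Mount~\cite{DM} and the rhythmic control of Lin et al.~\cite{Lin}. In traffic signal coordination, the offsets around each loop of streets must add up to a multiple of the cycle time. Friedman, Mark and Gartner~\cite{FMG} discuss this constraint and treat irregular networks by adjusting speeds. Our positive results rest on a related loop condition, which in the plane describes the \emph{nets without detours} of Scheffers~\cite{Scheffers}. Our negative results show that when the condition fails, no schedule of any kind, periodic or not, achieves constant delay in the worst case. We know of no earlier characterization of this sort.

\subsection{New Results}

We describe a geometry by a \emph{plan}: finitely many smooth velocity fields, any two of which are everywhere parallel or everywhere independent (\emph{crossing}). Trains may depart from anywhere, as long as parallel tracks stay more than $\ell$ apart. A plan has \emph{constant delay} if, for journeys of bounded duration in any compact region, delay $O(\ell)$ always suffices as $\ell\to0$. After magnification by $1/\ell$, this says that vehicles of unit size wait $O(1)$ time in an arbitrarily large city. We prove the following.

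\begin{enumerate}
\item \emph{A real analytic plan in $\R^d$ has constant delay if and only if, for any two crossing fields $X,Y$, the line through the vectors $X(p)$ and $Y(p)$ stays away from the span of their iterated Lie brackets at $p$, uniformly on compact sets.} Otherwise the delay is at least $\ell^{1-\varepsilon}$ in some region, for some $\varepsilon>0$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\item \emph{A smooth plan in $\R^2$ has constant delay if and only if $[X,Y]$ is everywhere a multiple of $X-Y$, for any two crossing fields.} Otherwise the delay is $\Omega(\sqrt\ell/\log^2(1/\ell))$ in some region (Theorems~\ref{thm:upper} and~\ref{thm:plane}). In particular, the straight grid is the only connected planar plan of perpendicular two-way streets with constant delay at unit speed (Corollary~\ref{cor:grid}).

\item \emph{Two-way ring roads and spokes in an annulus, at unit speed, have delay $O(\sqrt\ell)$} (Theorem~\ref{thm:polar}). So the planar lower bound is tight up to its logarithmic factor. For vehicles of unit size in such a city of radius $n$, the worst-case delay is $n^{1/2+o(1)}$.
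\end{enumerate}

The first step of the argument also answers the three-dimensional question of~\cite{DHMRS} affirmatively (Corollary~\ref{cor:lattice}). Table~\ref{tab} collects the bounds. Borrowed techniques are credited where they are used.

\section{Preliminaries}

\begin{definition}
A ($d$-dimensional) \emph{plan} consists of an open set $U\subseteq\R^d$ and finitely many nowhere zero $C^\infty$ vector fields on $U$. Any two of them must be either linearly dependent at every point (\emph{parallel}) or linearly independent at every point (\emph{crossing}). The plan is \emph{analytic} if its fields are real analytic.
\end{definition}

\begin{definition}
For a field $X$ of the plan, an \emph{$X$-line} is a curve $\gamma:[0,T_\gamma]\to U$ with $\dot\gamma=X(\gamma)$. Its \emph{track} is its image and its \emph{duration} is $T_\gamma$. An \emph{$\ell$-network} is a finite set of lines in which any two lines with equal or parallel fields have tracks at distance more than $\ell$.
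\end{definition}

If $\gamma$ receives the delay $t\geqslant0$, its train is at $\gamma(\delta)$ at time $t+\delta$. As in~\cite{DHMRS}, the train is underground, and harmless, before and after its journey. A prime always marks a second object and never a derivative.

\begin{definition}
An \emph{encounter} of two lines $\gamma,\gamma'$ with crossing fields is a pair $(\delta,\delta')$ with $|\gamma(\delta)-\gamma'(\delta')|\leqslant\ell$. Write $t,t'$ for the delays of these lines. An assignment of delays is:
\begin{itemize}
\item a \emph{schedule} if $t+\delta\neq t'+\delta'$ at every encounter; and
\item \emph{safe} if $|t+\delta-t'-\delta'|\geqslant\ell$ at every encounter.
\end{itemize}
The \emph{delay} of an assignment is the largest of its delays.
\end{definition}

A schedule for an $\ell$-network is exactly an assignment that keeps all moving trains more than $\ell$ apart. Safety is stronger, and it also prevents unit speed rods of length $\ell$ from colliding at crossings, which is the requirement in~\cite{DHMRS}. Our upper bounds give safe assignments for arbitrary finite sets of lines. Our lower bounds apply to all schedules of suitable $\ell$-networks.

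\begin{definition}
Let $K\subset U$ be compact and let $T>0$. Then $D_{K,T}(\ell)$ is the infimum of the numbers $D$ such that every $\ell$-network with tracks in $K$ and durations at most $T$ has a schedule with delay at most $D$. The plan has \emph{constant delay} if $D_{K,T}(\ell)=O(\ell)$ as $\ell\to0$, for all $K$ and $T$.
\end{definition}

Constants may depend on the plan, on $K$ and on $T$, but never on $\ell$ or on the network. Logarithms are natural, and $e^{sV}$ is the flow of a field $V$. A \emph{bracket} of $X$ and $Y$ is an iterated Lie bracket with at least two entries. By the Jacobi identity, every bracket is a linear combination of those obtained from $[X,Y]$ by repeatedly applying $[X,\cdot]$ and $[Y,\cdot]$.

\begin{definition}\label{def:balanced}
For crossing fields $X,Y$, let $\mathcal B(p)\subseteq\R^d$ be the span of the values of their brackets at $p$, and let
\[
\kappa(p)=\min\bigl\{|aX(p)+(1-a)Y(p)-b| : a\in\R,\ b\in\mathcal B(p)\bigr\}.
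\]
The pair is \emph{balanced} if $\kappa$ has a positive lower bound on each compact subset of $U$.
\end{definition}

\begin{lemma}\label{lem:generators}
Let $Z_1=X$ and $Z_2=Y$ be analytic crossing fields and let $p_0\in U$. There are brackets $Z_3,\ldots,Z_m$ and a ball around $p_0$ on which every $[Z_i,Z_j]$ is a combination of $Z_3,\ldots,Z_m$ with analytic coefficients, and on which $Z_3(p),\ldots,Z_m(p)$ span $\mathcal B(p)$.
\end{lemma}

\begin{proof}
The ring of analytic germs at $p_0$ is Noetherian. Hence the module generated by all brackets is generated by finitely many of them, and we include $[X,Y]$ among these. The finitely many relations for the $[Z_i,Z_j]$ hold on a common ball. There, the analytic combinations of $Z_3,\ldots,Z_m$ are closed under $[X,\cdot]$ and $[Y,\cdot]$, so they include all brackets.
\end{proof}

In space-time $U\times\R$, trains follow $\tilde X=X+\partial_t$ and $\tilde Y=Y+\partial_t$. The brackets of $\tilde X$ and $\tilde Y$ are those of $X$ and $Y$, with no time component. For a list $Z_1=X,Z_2=Y,Z_3,\ldots$ we accordingly write $\tilde Z_1=\tilde X$, $\tilde Z_2=\tilde Y$ and $\tilde Z_i=Z_i$ for $i\geqslant3$.

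\section{Results}

For positive lattice lines, the schedule of~\cite{DHMRS} uses the fact that the sum of the coordinates grows at unit rate along every track. We first show that boundedly many approximate quantities of this kind can be used at once. The nested interval argument is the familiar one for lacunary sequences (see, e.g.,~\cite{Katznelson}).

Fix a finite set of lines and a \emph{tolerance} $\Gamma\geqslant1$. A \emph{wave} consists of two crossing fields $X,Y$ and a real function $\phi$ on the $X$-lines and $Y$-lines. It \emph{covers} an encounter $(\delta,\delta')$ of an $X$-line $\gamma$ and a $Y$-line $\gamma'$ if
\[
|\phi(\gamma)+\delta-\phi(\gamma')-\delta'|\leqslant\Gamma\ell .
\]

\begin{theorem}\label{thm:waves}
If $k$ waves cover all encounters, then there is a safe assignment with delay at most $2\cdot8^k\,\Gamma\ell$.
\end{theorem}

\begin{proof}
Let $P_j=8^j\Gamma\ell$. If the $j$-th wave is $(X,Y,\phi)$, we require of the delay $t$ of a line $\gamma$ that
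\[
t-\phi(\gamma)\in
\begin{cases}
[0,P_j/4]+P_j\Z & \text{if $\gamma$ is an $X$-line},\\
[P_j/2,3P_j/4]+P_j\Z & \text{if $\gamma$ is a $Y$-line}.
\end{cases}
\]
Every closed interval of length $2P_j$ contains a closed interval of length $P_j/4=2P_{j-1}$ on which this requirement holds. Starting from $[0,2P_k]$ and taking $j=k,\ldots,1$, each line finds a delay that meets all its requirements. At an encounter covered by the $j$-th wave, $t-\phi(\gamma)$ and $t'-\phi(\gamma')$ differ by at least $P_j/4\geqslant2\Gamma\ell$. Hence $|t+\delta-t'-\delta'|\geqslant\Gamma\ell$.
\end{proof}

\begin{corollary}\label{cor:lattice}
For every finite set of constant fields on $\R^d$ there is a $C$ such that, for all $\ell>0$, every finite set of lines has a safe assignment with delay at most $C\ell$. In particular, every regular $d$-dimensional train network in the sense of~\cite{DHMRS} with trains of length $\ell$ has a schedule with delay at most $C_d\,\ell$.
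\end{corollary}

\begin{proof}
For each crossing pair, take a linear form $\lambda$ with $\lambda(X)=\lambda(Y)=1$ and put $\phi(\gamma)=\lambda(\gamma(0))$. Then $\phi(\gamma)+\delta=\lambda(\gamma(\delta))$, so this wave covers all encounters of the pair once $\Gamma\geqslant|\lambda|$. Regular networks use the fields $\pm\partial_1,\ldots,\pm\partial_d$.
\end{proof}

For curved tracks we do not look for a single function $\lambda$. Instead we build waves from short paths, using the exponential charts of Nagel, Stein and Wainger~\cite{NSW} and Street~\cite{Street}, and a weak form of Yorke's bound on periods~\cite{Yorke}. We prove the facts that we need.

\begin{theorem}\label{thm:upper}
A plan has constant delay in each of the following cases:
\begin{enumerate}
\item it is analytic and all its crossing pairs are balanced;
\item it is $2$-dimensional and $[X,Y]$ is everywhere a multiple of $X-Y$ for all crossing pairs.
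\end{enumerate}
\end{theorem}

\begin{proof}
Fix a crossing pair $X,Y$ and a point $p_0\in K$. On some closed ball $O$ around $p_0$ there are smooth fields $Z_1=X,Z_2=Y,Z_3,\ldots,Z_m$ and smooth functions $c_{ij}^k$ such that
\begin{gather}
[\tilde Z_i,\tilde Z_j]=\sum_kc_{ij}^k\tilde Z_k,\label{eq:involutive}\\
|a_1+a_2|\leqslant C\Bigl|\sum_{i\leqslant m}a_iZ_i(p)\Bigr|\qquad(a\in\R^m,\ p\in O).\label{eq:transverse}
\end{gather}
In the first case this follows from Lemma~\ref{lem:generators} and Definition~\ref{def:balanced}. In the second we take $m=2$, since $\tilde X-\tilde Y=X-Y$. Let $O'$ be the concentric open ball of half the radius. Finitely many such balls cover $K$. By Theorem~\ref{thm:waves}, it is enough to cover the encounters of $X$-lines and $Y$-lines that have $\gamma(\delta)\in O'$ by $O(1)$ waves of tolerance $O(1)$.

\emph{Short paths.} For a parameter $\mu\in(0,1]$, add the fields $Z_{m+i}=\mu\partial_i$, $1\leqslant i\leqslant d$, and let $n=m+d$. The bracket $[Z_j,\mu\partial_i]$ is a combination of the added fields with coefficients independent of $\mu$. So~\eqref{eq:involutive} persists, and the constants below do not depend on $\mu$.

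A \emph{path} is a curve $z(s)$ in $O\times\R$ with $\dot z=\sum_{i\leqslant n}b_i(s)\tilde Z_i(z)$, where $b$ is piecewise continuous. Its \emph{cost} is $\int|b|$, and its \emph{gain} is the change in its time coordinate. Paths can be reversed and translated in time, so we may speak of paths between points of $O$ and concatenate them. Put $E_z(a)=e^{\sum a_i\tilde Z_i}z$. We claim that there is a constant $\rho_0\in(0,1]$ such that, for $z\in O'\times\R$:
\begin{enumerate}
\item[(i)] a path from $z$ of cost $c<\rho_0/2$ ends at some $E_z(a)$ with $|a|\leqslant2c$;
\item[(ii)] if $|a|,|a'|\leqslant\rho_0$, then a path of cost at most $2|a-a'|$ joins $E_z(a)$ to $E_z(a')$; and
\item[(iii)] a path from $z$ of cost less than $\rho_0/2$ that returns to the same point of $O'$ has gain $O(\mu)$.
\end{enumerate}
We take $\rho_0$ so small that paths of cost $10\rho_0$ from $O'$ cannot reach the boundary of $O$. Let $V=\sum a_j\tilde Z_j$. By variation of constants, $\partial_{a_i}E_z(a)=\int_0^1w_i(s)\,ds$, where $w_i(s)$ is the image of $\tilde Z_i(e^{sV}z)$ under the differential of $e^{(1-s)V}$. Differentiating in $s$ replaces $\tilde Z_i$ by $[V,\tilde Z_i]$. Thus
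\[
\dot w_i=\sum_{j,k}a_j\,c_{ji}^k(e^{sV}z)\,w_k,\qquad w_i(1)=\tilde Z_i(E_z(a)).
\]
This linear system has coefficients $O(|a|)$. Therefore $\partial_{a_i}E_z=\sum_jM_{ji}(a)\tilde Z_j(E_z)$ for a smooth matrix $M$, and $\|M-I\|\leqslant1/2$ for $|a|\leqslant\rho_0$ if $\rho_0$ is small. Solving $\dot a=M(a)^{-1}b$ with $a(0)=0$ gives~(i). The image of a segment under $E_z$ gives~(ii).

For~(iii), let $z=(p,t)$, take $a$ from~(i), and let $W=\sum_{i\leqslant n}a_iZ_i$. The gain is $a_1+a_2$, and the orbit $y(s)=e^{sW}p$ satisfies $y(1)=y(0)$. For small $\rho_0$ we have $\|DW\|\leqslant1/2$. Since $\dot y$ has mean zero on $[0,1]$,
\[
\max|\dot y|\leqslant\max|\ddot y|\leqslant\tfrac12\max|\dot y|.
\]
Hence $W(p)=0$, so $|\sum_{i\leqslant m}a_iZ_i(p)|\leqslant\mu$. Now~\eqref{eq:transverse} gives~(iii).

\emph{The waves.} Let $\rho=\rho_0/20$ and $\mu=\ell/\rho$, which is at most $1$ for small $\ell$. Let $\operatorname{dist}(p,q)$ be the infimum of the costs of paths from $p$ to $q$. Take a maximal set $Q\subset O'$ with pairwise distances at least $\rho$. It is finite because $\operatorname{dist}(p,q)\leqslant|p-q|/\mu$. By~(i) and~(ii), the points of $Q$ at distance less than $6\rho$ from a given one have $\rho/2$-separated parameters $a$ in a ball of radius $12\rho$. There are thus at most $49^n$ of them. Color $Q$ greedily with $49^n$ colors so that points of the same color are at distance at least $6\rho$.

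We define one wave for each color and each pair of integers $i,j\in[0,T/\rho]$. Given an $X$-line $\gamma$, at most one $q\in Q$ of that color has $\operatorname{dist}(q,\gamma(i\rho))<3\rho$. If there is one, fix a path of cost less than $3\rho$ from $q$ to $\gamma(i\rho)$, and let $\phi(\gamma)$ be its gain minus $i\rho$. Otherwise, or if $i\rho>T_\gamma$, let $\phi(\gamma)=0$. Treat $Y$-lines in the same way with $j$ in place of $i$.

Consider an encounter with $\gamma(\delta)\in O'$. Choose $q\in Q$ with $\operatorname{dist}(q,\gamma(\delta))<\rho$, and take the wave with the color of $q$, with $i=\lfloor\delta/\rho\rfloor$ and with $j=\lfloor\delta'/\rho\rfloor$. The segment from $\gamma(\delta)$ to $\gamma'(\delta')$ is a path of gain $0$ and cost at most $\ell/\mu=\rho$. So both lines use the point $q$ in this wave. The closed path
\[
q\to\gamma(i\rho)\to\gamma(\delta)\to\gamma'(\delta')\to\gamma'(j\rho)\to q
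\]
has cost less than $9\rho<\rho_0/2$ and gain $\phi(\gamma)+\delta-\phi(\gamma')-\delta'$. By~(iii), this gain is $O(\ell)$.
\end{proof}

The \emph{polar plan} on $\R^2\setminus\{0\}$, in polar coordinates $(x,\vartheta)$, has the unit fields $\pm\partial_x$ (spokes) and $\pm x^{-1}\partial_\vartheta$ (rings). Since $[\partial_x,x^{-1}\partial_\vartheta]=-x^{-2}\partial_\vartheta$, it violates the planar condition at every point. In contrast, the two outward spirals $(\partial_x\pm x^{-1}\partial_\vartheta)/\sqrt2$ satisfy it.

To schedule the polar plan, we regard ring trains as points and spoke trains as bundles of straight lines. We then round both to a projective image of Elekes' point-line grid~\cite{Elekes}.

\begin{theorem}\label{thm:polar}
The polar plan has $D_{K,T}(\ell)=O(\sqrt\ell)$ for all $K$ and $T$.
\end{theorem}

\begin{proof}
Take all departure angles in $[0,2\pi)$. Consider a ring line with radius $x$, departure angle $\vartheta_0$, sign $\sigma$ and delay $t$, and a spoke line with angle $\vartheta$, departure radius $x_0$, sign $\sigma'$ and delay $t'$. At an encounter,
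\[
\delta=\sigma x(\vartheta+2\pi k-\vartheta_0)+O(\ell),\qquad\delta'=\sigma'(x-x_0)+O(\ell),
\]
for a bounded integer $k$. With a large constant $R$ to be fixed, put
\[
a=R+t-\sigma x\vartheta_0,\qquad b=R+t'-\sigma'x_0,\qquad s=\sigma(\vartheta+2\pi k)-\sigma'.
\]
Then
\begin{equation}\label{eq:polar}
t+\delta-t'-\delta'=a-b+sx+O(\ell).
\end{equation}
Here $a$ and $x$ depend only on the ring line. The spoke line determines $b$ and a list of $m=O(1)$ possible values of $s$, all bounded. Our delays will lie in $[0,1]$, so $a,b=R+O(1)$. Hence there is a constant $\Lambda\geqslant2$, independent of $R$, such that $a/x+s\in[R/\Lambda,R\Lambda]$ for all large $R$.

Let $q$ be much larger than $R$. Give the ring line the least delay for which
\[
qa/x=i+\xi/q\quad\text{with $i\in\Z$},\qquad\text{where }\xi=(q^2R/x)\bmod1 .
\]
This delay is at most $x/q$. For the spoke line, let $b_0$ be the value of $b$ at delay zero and let $j=\lfloor qR/b_0\rfloor-1$. The intervals
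\[
I_\nu=(\Lambda^{-4\nu-2},\Lambda^{-4\nu+2})\subset(0,1),\qquad1\leqslant\nu\leqslant m+1,
\]
are disjoint. Choose one that contains none of the $m$ numbers $(-qsj)\bmod1$, put $\zeta=\Lambda^{-4\nu}/R$, and delay the spoke line so that
\[
qR/b=j+\zeta/q .
\]
This lowers $qR/b$ by an amount between $0$ and $2$, so the delay is positive and $O(R/q)$.

At an encounter we now have, modulo $1$,
\begin{align*}
\frac{q^2R}{xb}(a-b+sx)
&=\Bigl(\frac{qa}{x}+qs\Bigr)\Bigl(j+\frac\zeta q\Bigr)-\frac{q^2R}{x}\\
&\equiv\xi\Bigl(\frac jq-1\Bigr)+\zeta\Bigl(\frac ax+s\Bigr)+qsj .
\end{align*}
The middle term lies in $[\Lambda^{-4\nu-1},\Lambda^{-4\nu+1}]$. By the choice of $\nu$, the sum of the last two terms is at distance at least $\Lambda^{-4m-6}$ from $\Z$. The first term is $O(1/R)$, because $j/q=R/b-\zeta/q^2$. Fixing $R$ large enough, we get $|a-b+sx|\geqslant c/q^2$ for a constant $c>0$. By~\eqref{eq:polar}, the assignment is safe when $q$ is a small constant multiple of $\ell^{-1/2}$.
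\end{proof}

\section{Random Networks and Lower Bounds}

Fix crossing fields $X,Y$, an interior point $p_0$ of $K$, and $T>0$. As in the clique search of~\cite{DHMRS}, we form a graph with one vertex for each line and each discretized delay, although our edges mark collisions. We will show that every choice of delays for most of the candidate lines spans many edges. The candidates are too crowded to form an $\ell$-network, so we will keep a random sample of them.

The construction is centered at a point $p_*$ near $p_0$, and its constants are uniform in $p_*$. Let $\lambda$ be the linear form of least norm with $\lambda(X(p_*))=\lambda(Y(p_*))=1$. Identify the hyperplane $p_*+\ker\lambda$ isometrically with $\R^{d-1}$, with origin $p_*$. Every $p$ in a fixed small ball around $p_0$ can be written as
\[
p=e^{\alpha X}u=e^{\beta Y}v
\]
with $u,v$ in the hyperplane and $\alpha,\beta$ small, and $u,v,\alpha,\beta$ are smooth functions of $p$. Both $\alpha$ and $\beta$ have differential $\lambda$ at $p_*$, so $\Delta=\alpha-\beta$ is $O(|p-p_*|^2)$. The maps
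\[
\pi_X(p,t)=(u(p),t-\alpha(p)),\qquad\pi_Y(p,t)=(v(p),t-\beta(p))
\]
are constant along $\tilde X$ and $\tilde Y$, respectively. They record where and when a train passes the hyperplane.

Let $h=c_0\ell$ for a small constant $c_0$. We use two parameters, a small radius $r$ and an integer $H\geqslant3$, with $w:=Hh\leqslant r^2$. An \emph{atom} is a half-open cube of the grid $h\Z^d$. Group the atoms into \emph{cells}, each a stack of $H$ atoms in the last coordinate. Keep the cells that meet $\Sigma=[-r,r]^{d-1}\times[-r^2,r^2]$. They lie in $2\Sigma$, and their number is $N=\Theta(r^{d+1}h^{-d}/H)$.

Take one copy of these cells for $X$ and one for $Y$. For a set $A$ of $X$-atoms and a set $B$ of $Y$-atoms, identified with their unions, let
\[
S(A,B)=\{(p,t):|p-p_*|\leqslant r,\ \pi_X(p,t)\in A,\ \pi_Y(p,t)\in B\}.
\]
Two atoms $x,y$ are \emph{adjacent} if $S(x,y)\neq\emptyset$. Along $X$, the derivative of $v$ is close to $X(p_*)-Y(p_*)\neq0$. So an $X$-train spends time $O(h)$ in $S(x,y)$, and
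\begin{equation}\label{eq:volume}
\operatorname{vol}S(x,y)=O(h^{d+1}).
\end{equation}

Fix a small constant $\tau$; the radius $r$ will be much smaller. To the $X$-cell with lowest corner $(u,a)$ we associate the line of duration $2\tau\leqslant T$ that departs from $e^{-(\tau+a)X}u$. Its track lies in $K$. Start the clock at $-\tau$. With delay $t\in[0,w)$, the train passes $u$ at time $a+t$, so it \emph{occupies} an atom of its cell. We do the same for $Y$. If two trains occupy adjacent atoms $x,y$ and $(p,t)\in S(x,y)$, then at time $t$ both are under way and within $O(h)$ of $p$. We choose $c_0$ so that they collide.

\begin{definition}
An \emph{$\eta$-selection} is a set of atoms on one side that contains at most one atom of each cell and misses at most $\eta N$ cells. The parameters are \emph{$\eta$-mixing} if $\operatorname{vol}S(A,B)\geqslant\eta\,r^{d+2}/H^2$ for all $\eta$-selections $A$ and $B$.
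\end{definition}

The next proof is a weighted form of the container method of Kleitman and Winston~\cite{KW}.

\begin{lemma}\label{lem:sampling}
For each $\eta>0$ there is a $c>0$ such that, if the parameters are $\eta$-mixing and $r\leqslant c/\log^2H$, then $D_{K,T}(\ell)\geqslant Hh$.
\end{lemma}

\begin{proof}
By~\eqref{eq:volume}, any two $\eta$-selections span at least $\rho N^2$ edges, where $\rho=c_1h^{d-1}r^{-d}$ and $c_1>0$ depends on $\eta$. In particular $\rho\leqslant1$.

Draw $n=\lceil\nu(r/h)^{d-1}\rceil$ cells on each side, uniformly and independently. Two lines on the same side come within $\ell$ of each other only if they meet the hyperplane within $O(h)$ of each other. This has probability $O((h/r)^{d-1})$. Discard all lines in such pairs, so that an $\ell$-network remains. The expected number discarded is $O(\nu n)$. We fix the constant $\nu$ so that, with probability at least $1/2$, at most $\eta n/8$ lines are discarded. Note that
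\begin{equation}\label{eq:degree}
n\rho\geqslant c_1\nu/r\geqslant\Lambda\log^2H,
\end{equation}
where $\Lambda$ can be made as large as we wish by decreasing $c$.

Suppose that the network has a schedule with delay less than $w$. No two occupied atoms are then adjacent. Given a set $A$ of $X$-atoms, give $x\in A$ the weight $1/k$, where $k$ is the number of atoms of $A$ in the cell of $x$. Call a $Y$-atom \emph{heavy} if its neighbors in $A$ have total weight at least $\rho N$. Start with $A$ equal to the set of all $X$-atoms. While some $Y$-train occupies a heavy atom, \emph{record} the index of that train and the position of the atom in its cell, and delete the neighbors of the atom from $A$.

Consider the sum over all cells of $1+\frac12+\cdots+\frac1k$, with $k$ as above. It is initially at most $2N\log H$, and each step lowers it by at least $\rho N$. So there are at most $s=\lceil2\rho^{-1}\log H\rceil$ records. At the end, let $B$ be the set of $Y$-atoms that are not heavy. The sets $A$ and $B$ depend only on the set of recorded atoms, and they contain all occupied atoms.

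Choose a uniformly random atom of $A$ from each cell that meets $A$, and likewise for $B$. The expected number of edges spanned is less than $\rho N^2$. Therefore $A$ or $B$ misses more than $\eta N$ cells. However, the only drawn cells that it can miss are the discarded ones. So if at most $\eta n/8$ lines were discarded, some set of at most $s$ records has the following property:
\begin{quote}
$(*)$ One of $A,B$ misses more than $\eta N$ cells, but misses at most $\eta n/8$ of the $n$ draws on its side.
\end{quote}

We show that this is unlikely. By~\eqref{eq:degree}, $s/n\leqslant3/(\Lambda\log H)$. For large $\Lambda$, the number of possible sets of records is thus at most
\[
\sum_{i\leqslant s}\binom niH^i\leqslant(enH/s)^s\leqslant e^{\eta n/32}.
\]
Fix one of them and reveal the cells with recorded indices. This determines $A$ and $B$, and leaves at least $n/2$ independent draws on each side. By Chernoff's bound, $(*)$ has probability at most $2e^{-\eta n/16}$. Since $n\geqslant\Lambda$, the union bound is less than $1/2$ for large $\Lambda$. Hence some outcome is an $\ell$-network with no schedule of delay less than $w$.
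\end{proof}

It remains to find mixing parameters. In the plane this is a lower bound for incidences between points and curves. We obtain it by separating high and low frequencies, a method that goes back to Roth; see Cohen, Pohoata and Zakharov~\cite{CPZ}.

\begin{theorem}\label{thm:plane}
Let $X,Y$ be crossing fields of a $2$-dimensional plan, and suppose that $[X,Y]$ is not a multiple of $X-Y$ at an interior point $p_0$ of $K$. Then $D_{K,T}(\ell)=\Omega(\sqrt\ell/\log^2(1/\ell))$ for every $T>0$.
\end{theorem}

\begin{proof}
Take $p_*=p_0$ and use $(u,v)$ as coordinates. The form $\omega=\beta_u\,du+\alpha_v\,dv$ satisfies $\omega(X)=\omega(Y)=1$, so its kernel is spanned by $X-Y$. Also $d\omega=\Delta_{uv}\,du\wedge dv$ and $d\omega(X,Y)=-\omega([X,Y])$. The hypothesis therefore says that $\Delta_{uv}(0,0)\neq0$.

We use a theorem of H\"ormander~\cite{Hormander}: if $\Delta$ is real and smooth and $\Delta_{uv}\neq0$ on the support of $\psi\in C_c^\infty(\R^2)$, then for all real $\theta\neq0$,
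\begin{equation}\label{eq:hormander}
\Bigl|\iint\psi(u,v)\,e^{i\theta\Delta(u,v)}G_1(u)G_2(v)\,du\,dv\Bigr|\leqslant C|\theta|^{-1/2}\|G_1\|_2\|G_2\|_2 .
\end{equation}
Fix such a $\psi$ that equals $1$ near the origin. Let $J=[-c_2r,c_2r]$, where the constant $c_2\leqslant1$ is such that $\psi=1$, $|p-p_*|\leqslant r$ and $|\Delta|\leqslant r^2/2$ on $J^2$. Define
\[
\langle f,g\rangle=\int_{J^2}\int_\R f(u,a)\,g(v,a+\Delta(u,v))\,da\,du\,dv,\qquad
[f]_s^2=\iint|\theta|^{-s}|\hat f(u,\theta)|^2\,d\theta\,du,
\]
where the Fourier transform is in the second variable. Plancherel's theorem, \eqref{eq:hormander} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bilinear}
|\langle f,g\rangle|\leqslant C\,[f]_s\,[g]_{1-s}\qquad(0\leqslant s\leqslant1).
\end{equation}

Let $A,B$ be $\eta$-selections, and put $f=H\mathbf 1_A$ and $g=H\mathbf 1_B$. Then $\langle f,g\rangle=O(H^2\operatorname{vol}S(A,B))$. Write $f=\bar f+f_0$, where $\bar f$ is the indicator of the cells that meet $A$, and likewise $g=\bar g+g_0$. The missed cells have area $O(\eta r^3)$. Integrating over $|a|\leqslant r^2/2$, we find for small $\eta$ that
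\[
\langle\bar f,\bar g\rangle\geqslant|J|^2r^2-O(\eta r^3|J|)\geqslant c_2^2r^4 .
\]

The function $f_0$ has mean zero along each vertical segment through a cell. So $F(u,a)=\int_{-\infty}^af_0(u,\cdot)$ is supported in $2\Sigma$, and $|F|\leqslant w$. Moreover $\|f_0\|_1=O(r^3)$ and $\|f_0\|_2^2=O(Hr^3)$. Let $F_y(u,a)=F(u,a+y)-F(u,a)$. Then $\|F_y\|_2\leqslant|y|\|f_0\|_2$ and $\|F_y\|_2^2\leqslant2w\|F_y\|_1\leqslant2w|y|\|f_0\|_1$. By Plancherel's theorem,
\[
[f_0]_{1/2}^2=C\int_0^\infty\frac{\|F_y\|_2^2}{y^{5/2}}\,dy
\leqslant C'r^3\int_0^\infty\frac{\min\{Hy^2,wy\}}{y^{5/2}}\,dy=O(r^3H\sqrt h).
\]
We also have $[f_0]_1^2=O(\|f_0\|_2\|F\|_2)=O(r^3H^2h)$ and $[\bar f]_0^2=O(r^3)$. The same bounds hold for $g$. By~\eqref{eq:bilinear}, each of $\langle f_0,g_0\rangle$, $\langle f_0,\bar g\rangle$ and $\langle\bar f,g_0\rangle$ is $O(r^3H\sqrt h)$.

Consequently, if $H=\lfloor c_3r/\sqrt h\rfloor$ with a small constant $c_3$, then $\langle f,g\rangle\geqslant c_2^2r^4/2$, and the parameters are $\eta$-mixing for a small constant $\eta$. Take $r=c/\log^2(1/\ell)$. For small $\ell$ we have $3\leqslant H\leqslant1/\ell$ and $Hh\leqslant r^2$, so Lemma~\ref{lem:sampling} gives $D_{K,T}(\ell)\geqslant Hh=\Omega(r\sqrt\ell)$.
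\end{proof}

The logarithm comes only from keeping parallel tracks apart. For unit speed rods of length $\ell$ and zero width, as in~\cite{DHMRS}, parallel tracks need only be disjoint. We may then keep $r$ constant and use all cells, moving each line sideways within its cell to make the tracks distinct. Trains in adjacent atoms reach their crossing within time $O(h)$ of each other, so they collide if $c_0$ is small. In that model the polar plan therefore has worst-case delay $\Theta(\sqrt\ell)$ whenever $K$ has an interior point.

\begin{corollary}\label{cor:grid}
A planar two-way plan $\{\pm X,\pm Y\}$ with $X,Y$ crossing has constant delay if and only if $[X,Y]=0$. If $U$ is connected and $X,Y$ are orthonormal, this happens only when $X$ and $Y$ are constant.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:plane}, constant delay is equivalent to $[X,Y]$ being a multiple of both $X-Y$ and $X+Y$. In the orthonormal case, write locally $X=(\cos\varphi,\sin\varphi)$ and $Y=\pm(-\sin\varphi,\cos\varphi)$. Then $[X,Y]=\mp\nabla\varphi$.
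\end{proof}

In higher dimensions, the obstruction may appear only in long brackets, and the brackets need not span the whole space. We use the following notion in place of~\eqref{eq:hormander}. It is in the spirit of the smoothing estimates that Christ, Nagel, Stein and Wainger~\cite{CNSW} proved when the brackets do span. For a smooth function $f$ on an open set $O$ of space-time, let $\|f\|_{m,h}=\max_{0\leqslant j\leqslant m}h^j\sup_O|D^jf|$.

\begin{definition}
A smooth field $V$ on space-time is \emph{neutral} if, for every neighborhood $O$ of $(p_0,0)$, there are a smaller neighborhood $O'$ and constants $m\geqslant1$, $c\in(0,1]$ and $C$ such that
\[
\Bigl|\int\chi\,(hVf)\,g\Bigr|\leqslant Ch^c\,\|\chi\|_{C^1}\|f\|_{m,h}\|g\|_{m,h}
\]
for all $h\in(0,1]$, all $\chi\in C^1_c(O')$, and all smooth $f,g$ on $O$ with $\tilde Xf=0$ and $\tilde Yg=0$.
\end{definition}

Informally, moving a pattern of $X$-trains a few steps of size $h$ in a neutral direction hardly changes its overlap with a pattern of $Y$-trains.

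\begin{lemma}\label{lem:neutral}
The fields $\tilde X$ and $\tilde Y$ and all their brackets are neutral.
\end{lemma}

\begin{proof}
Neutral fields form a vector space. Neutrality does not depend on the coordinates, since a Jacobian can be absorbed into $\chi$. Integration by parts moves $hV$ from $f$ to $g$ with a change of sign and an error $O(h\|\chi\|_{C^1}\|f\|_\infty\|g\|_\infty)$. So the definition is symmetric in $X$ and $Y$, and $\tilde X,\tilde Y$ are neutral. It is enough to prove that if $V$ is neutral, then so is $W=[\tilde X,V]$.

Choose coordinates $z$ in which $\tilde X=\partial_1$. Then $W=\partial_1V$, and $f$ does not depend on $z_1$. Neither do the functions $f_k=h\partial_kf$ or their translates. Let $O',m,c$ be given by the neutrality of $V$ for a neighborhood compactly contained in $O$. We may assume that $h$ is small and that $\|\chi\|_{C^1}=\|f\|_{m+2,h}=\|g\|_{m+2,h}=1$. Put $R=h^{-c/(3d+8)}$, so that $R^3h\leqslant1$, and define
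\[
q_s(z)=h\,W(z)\cdot(\nabla f)\bigl(z+shV(z)\bigr)\quad(0\leqslant s\leqslant R),\qquad\bar q=\frac1R\int_0^Rq_s\,ds .
\]
These functions are bounded, and we must estimate $\int\chi q_0g$.

First we replace $q_0$ by $\bar q$. We have
\[
\frac d{ds}\int\chi q_sg=\sum_k\int\chi(z)\,W_k(z)\;hV(z)\cdot(\nabla f_k)\bigl(z+shV(z)\bigr)\;g(z)\,dz .
\]
Use a partition of unity to split $\chi$ into $O(R^{3d+3})$ pieces, each with $C^1$ norm $O(R^3)$ and supported within $O(R^{-3})$ of some point $z^*$. On each piece, replace the shift $shV(z)$ by the constant $shV(z^*)$. The total error is $O(R^{-2})$. Each resulting term is $O(h^cR^3)$, by the neutrality of $V$ applied to a translate of $f_k$. So the derivative is $O(R^{-2}+h^cR^{3d+6})=O(R^{-2})$, and
\begin{equation}\label{eq:average}
\int\chi q_0g=\int\chi\bar qg+O(1/R).
\end{equation}

Next we show that $\bar q$ is small. Since $\partial_1f=0$, we have $\partial_1\bigl[f(z+shV(z))\bigr]=s\,q_s(z)$ and $\partial_1q_0=h\,\partial_1W\cdot\nabla f=O(1)$. Hence, for $s>0$,
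\[
\int\chi^2q_sq_0=-\frac1s\int f\bigl(z+shV(z)\bigr)\,\partial_1(\chi^2q_0)\,dz=O(1/s).
\]
For $s'<s$, substitute $y=z+s'hV(z)$. The Jacobian is $1+O(Rh)$, the functions $\chi$ and $W$ change by $O(Rh)$, and $z+shV(z)=y+(s-s')hV(y)+O(R^2h^2)$. Therefore
\[
\int\chi^2q_sq_{s'}=\int\chi^2q_{s-s'}q_0+O(R^2h)=O\Bigl(\frac1{1+s-s'}\Bigr).
\]
Averaging over $s$ and $s'$ gives $\int\chi^2\bar q^{\,2}=O(R^{-1}\log R)=O(R^{-1/2})$. By~\eqref{eq:average} and the Cauchy--Schwarz inequality, $\int\chi q_0g=O(R^{-1/4})$, which is a positive power of $h$.
\end{proof}

\begin{theorem}\label{thm:lower}
If an analytic plan has a crossing pair that is not balanced, then there are a compact set $K$ and an $\varepsilon>0$ such that $D_{K,T}(\ell)\geqslant\ell^{1-\varepsilon}$ for every $T>0$ and all sufficiently small $\ell$.
\end{theorem}

\begin{proof}
By compactness, there is a point $p_0\in U$ such that $\inf\kappa=0$ on each of its neighborhoods. Let $K$ be a compact neighborhood of $p_0$, and take $Z_1,\ldots,Z_m$ from Lemma~\ref{lem:generators}. We show that $\partial_t$ is close to a neutral field on a ball that is not too small.

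Consider the set of $(p,a,\sigma)\in\R^d\times\R^m\times\R$ with $p$ near $p_0$ and
\[
\sigma>0,\qquad a_1+a_2>0,\qquad\Bigl|\sum a_iZ_i(p)\Bigr|^2<\sigma^2(a_1+a_2)^2 .
\]
These conditions are unchanged by positive scaling of $a$, so $(p_0,0,0)$ lies in the closure of the set. The curve selection lemma~\cite{Loj} states that if a point is in the closure of a set defined near it by finitely many analytic inequalities, then some analytic arc starts at that point and lies in the set for all small positive times. Let $(p(y),a(y),\sigma(y))$ be such an arc. For small $y>0$ we have $\sigma(y)=O(y)$, $|a(y)|\leqslant1$, and $a_1(y)+a_2(y)\geqslant y^k$ for some fixed integer $k\geqslant1$. Put
\[
p_*=p(y),\qquad b=\frac{a(y)}{a_1(y)+a_2(y)},\qquad W=\sum b_iZ_i,\qquad r=y^{k+1}.
\]
Then
\begin{equation}\label{eq:time}
\partial_t=\sum b_i\tilde Z_i-W,\qquad|b|\leqslant y^{-k},\qquad|W(p)|=O(y)\ \text{ for }|p-p_*|\leqslant r .
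\end{equation}
By Lemma~\ref{lem:neutral}, the fields $\tilde Z_i$ are neutral. Let $c\leqslant1$ be a common exponent for them, on a fixed neighborhood where $\pi_X$ and $\pi_Y$ are defined. Choose $y$ so that $r^{d+5}=h^c$, and let $H=\lfloor y^{-1/4}\rfloor$. As $\ell\to0$, we have $Hh=o(r^2)$ and $r\log^2H\to0$, while $H$ grows like a positive power of $1/\ell$. By Lemma~\ref{lem:sampling}, it only remains to prove that these parameters are mixing.

Let $A,B$ be $\eta$-selections, where $\eta<1/4$ is a small constant. Fix a smooth function with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[\eta,1-\eta]^d$. Place a scaled copy of it on each atom of $A$, and let $f$ be the sum of these copies composed with $\pi_X$. Define $g$ in the same way from $B$ and $\pi_Y$. Then $\tilde Xf=\tilde Yg=0$, and the norms $\|f\|_{j,h}$ and $\|g\|_{j,h}$ are bounded for each fixed $j$. The same is true of the time shifts $f^s(p,t)=f(p,t+sh)$ and $g^s(p,t)=g(p,t+sh)$.

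Let $\chi$ be a bump function with values in $[0,1]$ on the region $|p-p_*|\leqslant c_2r$, $|t|\leqslant c_2r^2$, with $\int\chi=\Theta(r^{d+2})$ and $\|\chi\|_{C^1}=O(r^{-2})$, composed with the shear $(p,t)\mapsto(p,t-\alpha(p))$. Thus $|t-\alpha(p)|\leqslant c_2r^2$ on its support, and both estimates still hold. Since $\Delta=O(|p-p_*|^2)$, we can choose the constant $c_2\leqslant1$ so that $\pi_X$ and $\pi_Y$ map this support into $\frac12\Sigma$. By~\eqref{eq:time} and neutrality,
\[
\frac\partial{\partial s}\int\chi f^sg^{s'}=\int\chi\,(h\partial_tf^s)\,g^{s'}=O\bigl(y^{-k}h^cr^{-2}+yr^{d+2}\bigr)=O(yr^{d+2}).
\]
By symmetry, the same bound holds for the derivative in $s'$. Let $\bar f$ and $\bar g$ be the averages of $f^s$ and $g^s$ over $s\in[0,2H]$. Since $Hy\leqslant H^{-3}$,
\begin{equation}\label{eq:mix}
\operatorname{vol}S(A,B)\geqslant\int\chi fg=\int\chi\bar f\bar g+O(r^{d+2}/H^3).
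\end{equation}

The average defining $\bar f(p,t)$ passes through the whole cell just above the one containing $\pi_X(p,t)$. So $\bar f(p,t)\geqslant1/(4H)$ on the support of $\chi$, unless $A$ misses that cell or a coordinate of $u(p)$ is within $\eta h$ of $h\Z$. The exceptional values of $\pi_X$ have measure $O(\eta r^{d+1})$, and each fiber of $\pi_X$ meets the support in length $O(r)$. The exceptional points thus have volume $O(\eta r^{d+2})$, with an implied constant independent of $\eta$. The same holds for $\bar g$. For a small enough constant $\eta$, we obtain $\int\chi\bar f\bar g=\Omega(r^{d+2}/H^2)$, which dominates the error in~\eqref{eq:mix}. Hence, for small $\ell$, the parameters are $\eta'$-mixing for a constant $\eta'\leqslant\eta$.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|c|l|c|c|}
\hline
$d$ & Plan & $D_{K,T}(\ell)$ & Theorem\\
\hline\hline
any & analytic, all crossing pairs balanced & $O(\ell)$ & \ref{thm:upper}\\
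\hline
any & any other analytic plan & $\Omega(\ell^{1-\varepsilon})$ & \ref{thm:lower}\\
\hline
2 & $[X,Y]\in\R(X-Y)$ for all crossing pairs & $O(\ell)$ & \ref{thm:upper}\\
\hline
2 & any other smooth plan & $\Omega(\sqrt\ell/\log^2(1/\ell))$ & \ref{thm:plane}\\
\hline
2 & polar & $O(\sqrt\ell)$ & \ref{thm:polar}\\
\hline
\end{tabular}
\caption{\label{tab}Worst-case delay as $\ell\to0$. Upper bounds hold for every compact $K$, and lower bounds for a suitable $K$. The exponent $\varepsilon>0$ depends on the plan.}
\end{table}

\section{Open Problems}

The schedule for the polar plan relies on the bilinear form of~\eqref{eq:polar}. Does every smooth planar plan have delay $O(\sqrt\ell)$, or do most need more? We also do not know whether the logarithmic factor in Theorem~\ref{thm:plane} can be removed. For $d\geqslant3$, our characterization uses both analyticity and a positive safety distance. It would be interesting to find the right condition there for smooth plans, and for rods of zero width.

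\small
\begin{thebibliography}{99}

\bibitem{AJR}
J. Ajay, S. Jana and S. Roy.
\newblock Collision-free routing problem with restricted L-path.
\newblock {\em Discrete Applied Mathematics}, 2021.

\bibitem{CNSW}
M. Christ, A. Nagel, E. M. Stein and S. Wainger.
\newblock Singular and maximal Radon transforms: analysis and geometry.
\newblock {\em Annals of Mathematics}, 150:489--577, 1999.

\bibitem{CPZ}
A. Cohen, C. Pohoata and D. Zakharov.
\newblock Lower bounds for incidences.
\newblock arXiv:2409.07658.

\bibitem{DM}
P. Dasler and D. M. Mount.
\newblock On the complexity of an unregulated traffic crossing.
\newblock {\em Algorithms and Data Structures}, LNCS 9214, pages 224--235, 2015.

\bibitem{DHMRS}
J.-L. De Carufel, D. Hill, A. Maheshwari, S. Roy and L. F. S. X. da Silveira.
\newblock Constant delay lattice train schedules.
\newblock {\em Discrete Applied Mathematics}, 339:1--10, 2023. arXiv:2107.04657.

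\bibitem{Elekes}
G. Elekes.
\newblock Sums versus products in number theory, algebra and Erd\H{o}s geometry.
\newblock {\em Paul Erd\H{o}s and his Mathematics II}, pages 241--290, 2002.

\bibitem{FMG}
M. H. Friedman, B. L. Mark and N. H. Gartner.
\newblock Euclidean approach to green-wave theory applied to traffic signal networks.
\newblock arXiv:2508.12146.

\bibitem{Hormander}
L. H\"ormander.
\newblock Oscillatory integrals and multipliers on $FL^p$.
\newblock {\em Arkiv f\"or Matematik}, 11:1--11, 1973.

\bibitem{Katznelson}
Y. Katznelson.
\newblock Chromatic numbers of Cayley graphs on $\Z$ and recurrence.
\newblock {\em Combinatorica}, 21:211--219, 2001.

\bibitem{KW}
D. J. Kleitman and K. J. Winston.
\newblock On the number of graphs without 4-cycles.
\newblock {\em Discrete Mathematics}, 41:167--172, 1982.

\bibitem{Lin}
X. Lin, M. Li, Z.-J. M. Shen, Y. Yin and F. He.
\newblock Rhythmic control of automated traffic, part II: grid network rhythm and online routing.
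\newblock arXiv:2010.05416.

\bibitem{Loj}
S. \L{}ojasiewicz.
\newblock {\em Ensembles semi-analytiques}.
\newblock IH\'ES lecture notes, 1965.

\bibitem{NSW}
A. Nagel, E. M. Stein and S. Wainger.
\newblock Balls and metrics defined by vector fields I: basic properties.
\newblock {\em Acta Mathematica}, 155:103--147, 1985.

\bibitem{Scheffers}
G. Scheffers.
\newblock Ebene Kurvennetze ohne Umwege.
\newblock {\em Leipziger Berichte}, 57, 1905.

\bibitem{Street}
B. Street.
\newblock Multi-parameter Carnot--Carath\'eodory balls and the theorem of Frobenius.
\newblock arXiv:0901.2910.

\bibitem{Yorke}
J. A. Yorke.
\newblock Periods of periodic solutions and the Lipschitz constant.
\newblock {\em Proceedings of the American Mathematical Society}, 22:509--512, 1969.

\end{thebibliography}

\end{document}
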